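# Optimal Regression Complexity of Chi-Square Robust Q-Learning Without Dual and Scale Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Bellman backup is nonlinear in the nominal transition kernel, whereas regression on observed transitions estimates linear functionals of that kernel. Mandal, Murthy, and Srikant bridge this gap for $\chi^2$ uncertainty by learning a dual function and a scale function. We determine the cost of removing both. With $J$ exact regressions of functions of the successor state and $M\ge J^3$ state–action pairs, the optimal error in the robust Q-function has order
$$\frac{\min\{J,\log M\}^{1/4}}{J^{3/2}\log J}.$$
The lower bound allows adaptive and randomized methods, and an algorithm matches it up to a constant factor. A guarantee independent of the state space therefore takes $\Theta((\epsilon\log(1/\epsilon))^{-4/5})$ regressions, while $O(\log^2(1/\epsilon))$ suffice when each pair has its own dual variable. We also obtain the optimal order for every Cressie–Read divergence of order greater than one.

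## I. Introduction

A distributionally robust agent evaluates each action against the least favorable transition law near a nominal one, although all of its data come from the nominal law. Regression on such data estimates conditional expectations, which are linear in the kernel. The robust Bellman target is not, so a regression-based method must assemble it from linear pieces.

Mandal, Murthy, and Srikant [1] do this for $\chi^2$ uncertainty with two auxiliary functions. Their first stage learns a dual value $\eta(i)$ and a scale $u(i)$ for each state–action pair $i$. Their second stage regresses a label built from $\eta(i)$, $u(i)$, and the successor state. The first stage sets the exponent in their $\widetilde O(\epsilon^{-6})$ trajectory length. The auxiliary functions also contribute a floor bias and two of the three approximation errors in their bound.

A natural improvement would discard both functions and keep only the regressions. Each label would then depend on the successor alone, as in ordinary fitted value iteration, and several regression outputs would be combined nonlinearly. A grid of dual values achieves accuracy $\epsilon$ this way with $O(1/\epsilon)$ regressions. We ask how small that number can be made.

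Two features complicate the answer. One is the square root in the $\chi^2$ dual, which magnifies errors only when a conditional second moment is nearly zero. A hard instance must therefore put almost no probability on low successor values, and labels that weight those values heavily can exploit this.

The other is adaptivity. For a single pair, a search over the dual variable needs only logarithmically many regressions. A polynomial lower bound must use the fact that one label serves all pairs.

### A. Contributions

We prove two results that match up to constants.

**1) A lower bound for every method with successor-only labels.** The method may use unlimited data, regression without approximation error, arbitrary computation, randomness, and any number of adaptive rounds. The hard MDPs have one action and satisfy the mixing assumption of [1] with constants independent of their size. A determinant argument finds a perturbation that all the regressions miss and that barely affects the lowest successor values. A change of variables handles adaptivity.

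**2) An optimal method without auxiliary functions.** We estimate the whole dual objective from a multilevel linear sketch with exponentially decreasing weights. The weights convert part of the additive error into relative error, which the square root does not magnify. This gains the factor $\log J$ needed to meet the lower bound.

### B. Related Work

**Robust RL from nominal data:** The labels in [1], and the moments tracked by Liang et al. [2], depend on a dual variable attached to the current pair. For factored KL uncertainty, Ma et al. [3] regress a successor-only label for each dual value. Wang and Zhang [4] track two moments and accept a bias of order $\delta$ for a KL ball of radius $\delta$. I know of no earlier lower bound on the number of regressions needed for a $\chi^2$ backup.

**Linear summaries of distributions:** Rowland et al. [5] characterize finite Bellman-closed families of expectations and give $O(1/J)$ approximation bounds for categorical and quantile representations. Wenliang et al. [6] develop dynamic programming on general mean embeddings. The closest question outside RL is that of Megow, Stein, and Verschae [7]. They bound the power of linear sketches in a robust search problem, using dyadic sketches for their upper bound.

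**Sources of the techniques:** For $\chi^2$ uncertainty, the third derivative of the second moment with respect to the dual variable is a bounded measure. Classical recovery rates for such functions are $J^{-5/2}$ deterministically and about $J^{-3}$ with randomization [8]–[10]. Their square roots anticipate the powers of $J$ in our upper bound, and our two-step decoder comes from this literature. Its lower bounds do not transfer: their square roots are larger than the rates we attain. Dyadic sketching appears in [11]. Our determinant argument adapts the elliptical potential used for linear bandits [12], [13].

**Table I. Linear quantities used to form a robust target.**

| Work | Labels | Number used | Guarantee |
|---|---|---|---|
| Mandal et al. [1] | Pair-dependent | One per block, after fitting $\eta,u$ | Finite-time, with floor and approximation errors |
| Liang et al. [2] | Pair-dependent | Two tracked moments | Asymptotic convergence |
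| Wang and Zhang [4] | Successor-only | Two tracked moments | $O(\delta)$ bias for KL |
| Grid of dual values | Successor-only | $O(1/\epsilon)$ | Accuracy $\epsilon$ |
| **This paper** | **Successor-only** | $\Theta((\epsilon\log(1/\epsilon))^{-4/5})$ | **Necessary and sufficient, uniformly over state spaces** |

## II. Problem Formulation and Nominal Backups

Let $(\mathcal S,\mathcal A,P_0,r,\gamma)$ be a finite MDP with $|r|\le1$ and $\gamma\in(0,1)$. Write $i=(s,a)$ and $B=(1-\gamma)^{-1}$.

### A. Rectangular Uncertainty

Fix $p\in(1,\infty)$ and $c>1$, and let $p'=p/(p-1)$. The set $\mathcal P_i$ consists of the probability vectors $q\ll P_0(\cdot\mid i)$ with
$$\sum_{s':P_0(s'\mid i)>0}q(s')^{p'}P_0(s'\mid i)^{1-p'}\le c^{p'}.\tag{1}$$
These are the Cressie–Read balls of order $p'$. The $\chi^2$ ball of radius $\delta$ is the case $p=2$, $c=\sqrt{1+\delta}$.

Put $\sigma_i(V)=\min_{q\in\mathcal P_i}q^\top V$ and $V_Q(s)=\max_aQ(s,a)$. The operator $(\mathcal TQ)(i)=r(i)+\gamma\sigma_i(V_Q)$ is a $\gamma$-contraction in $\ell_\infty$ [14], [15]. Its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le B$. By [16, Lem. 1],
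$$\sigma_i(V)=\sup_{\eta\in\mathbb R}\Big\{\eta-c\,\mathbb E\big[(\eta-V(S'))_+^p\mid i\big]^{1/p}\Big\}.\tag{2}$$

For $\|V\|_\infty\le B$, set $H=2Bc/(c-1)$ and $X=(V(S')+B)/H\in[0,1-1/c]$. Suppressing $i$, define
$$Z(\eta)=\mathbb E(\eta-X)_+^p,\qquad F(\eta)=\eta-cZ(\eta)^{1/p}.$$
Minkowski's inequality shows that $F$ is concave and $(1+c)$-Lipschitz. We have $F(\eta)=\eta$ for $\eta\le0$ and $F(\eta)\le(1-c)(\eta-1)$ for $\eta\ge1$. Hence
$$\sigma_i(V)=-B+H\max_{0\le\eta\le1}F(\eta).\tag{3}$$

### B. Methods Built From Regressions

A *label* is a function $g:\mathcal S\to\mathbb R$. With unlimited data and no approximation error, regressing $g(S')$ on the current pair returns the *nominal backup*
$$P_0g=\big(\mathbb E[g(S')\mid i]\big)_{i\in\mathcal S\times\mathcal A}.$$

A *$J$-backup method* knows everything except $P_0$. It chooses labels $g_1,\dots,g_J$ in sequence, receives their nominal backups, and outputs $\widehat Q$. Each label and the output may be any Borel function of a random seed and the real vectors received so far.

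Let $\mathcal E(J,M)$ be the infimum of the $\epsilon$ for which some $J$-backup method achieves
$$\Pr\{\|\widehat Q-Q^*\|_\infty\le\epsilon\}\ge3/4$$
on every MDP with at most $M$ pairs.

Throughout, $C$ denotes a constant depending only on $(p,c,\gamma)$, whose value may change between occurrences. "Large $J$" means above a threshold with the same dependence. We write $x\wedge y=\min\{x,y\}$.

## III. A One-Sided Sketch of the Dual Objective

By (3), it suffices to estimate $Z^{1/p}$ on $[0,1]$. We first express $Z$ through local moments and then compress those moments.

### A. Multilevel Expansion

Let $D=\lceil p\rceil+1$ and $h_j=2^{-j}$. The level-$j$ cells are $I_{ja}=[(a-1)h_j,ah_j)$ for $1\le a\le2^j$. For $0\le k\le D$, define $x^{jk}\in\mathbb R^{2^j}$ by
$$x^{jk}_a=\mathbb E\big[\mathbf 1\{X\in I_{ja}\}(X/h_j-a+1)^k\big].$$
Then $0\le x_a^{jk}\le\Pr\{X\in I_{ja}\}$. Call a cell *active* for $\eta$ if $ah_j\le\eta$.

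**Lemma 1 (Local-moment expansion).** For each $\eta\in[0,1]$ there are coefficients $\alpha_a^{jk}(\eta)$, independent of the law of $X$ and zero on inactive cells, such that for all $j,j_*\ge0$,
$$\sum_{k,a}|\alpha_a^{jk}(\eta)|\le Ch_j^p,\qquad \Big|Z(\eta)-\sum_{j\le j_*}\sum_{k,a}\alpha_a^{jk}(\eta)x_a^{jk}\Big|\le Ch_{j_*}^p.$$

*Proof.* Let $f(x)=(\eta-x)_+^p$. On an active cell, write $x=(a-1+t)h_j$ with $t\in[0,1)$, and put $w=\eta/h_j-a+1\ge1$. Then $f(x)=h_j^pw^p(1-t/w)^p$. Define $f_j$ on this cell by truncating the binomial series at degree $D$. Set $f_j=0$ on inactive cells.

The binomial coefficients are absolutely summable, so the error on an active cell is at most $Ch_j^pw^{p-D-1}\le Ch_j^pw^{-2}$. On an inactive cell, $(\eta-x)_+\le h_j$. Thus, on $[0,1)$,
$$|f(x)-f_j(x)|\le Ch_j^p\big(1+(\eta-x)_+/h_j\big)^{-2}.$$
This also holds for $j=-1$ with $f_{-1}=0$.

On each level-$j$ cell, $f_j-f_{j-1}$ is a polynomial in $t$ of degree at most $D$. It vanishes on inactive cells, since their parents are inactive. On an active cell it is bounded by $Ch_j^pw^{-2}$. By equivalence of norms, so are its coefficients, which we take as $\alpha_a^{jk}(\eta)$.

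The values of $w$ are at least one and are spaced one apart, so $\sum w^{-2}\le2$. This proves the first bound. Telescoping and taking expectations proves the second. ∎

### B. Recovering One Coordinate

We use Gordon's theorem [17], in the form of [18, Thm. 9.21]. Let $A$ be a $q\times n$ standard Gaussian matrix and $\mathcal K$ a closed subset of the unit sphere. Put $\mathsf w(\mathcal K)=\mathbb E\sup_{w\in\mathcal K}\langle\mathsf g,w\rangle$ for $\mathsf g\sim N(0,I_n)$. Then, for $t>0$,
$$\Pr\Big\{\min_{w\in\mathcal K}\|Aw\|_2\le\sqrt{q-1}-\mathsf w(\mathcal K)-t\Big\}\le e^{-t^2/2}.\tag{4}$$

**Lemma 2 (One-sided recovery).** Let $n,m$ be positive integers with $n<e^m$, and let $\lambda,L>0$. There are a random linear map $\mathbb R^n\to\mathbb R^{26m}$ and a decoder with the following property. For each fixed $x$ with $\|x\|_1\le1$ and each $a$, with probability at least $1-2e^{-L}$,
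$$|\widehat x_a-x_a|\le\frac{2\sqrt{m\wedge2L}}{m}\left[\frac{e^{-\lambda m/2}}{\sqrt{\lambda m}}+\frac{e^{\lambda n}}{m^p}\sum_{l<a}(a-l)^p|x_l|\right].\tag{5}$$
If $2L\ge m$, the construction is deterministic and (5) always holds.

*Proof.* Put $\omega_t=\sqrt{\lfloor|t|/m\rfloor}$, and define
$$\mathcal N_a(w)=\sum_l\omega_{l-a}|w_l|,\qquad \mathcal K_a=\{w:\|w\|_2=1,\ \mathcal N_a(w)\le\sqrt m\}.$$
For $w\in\mathcal K_a$,
$$\langle\mathsf g,w\rangle\le\sqrt m+\Big(\sum_l(|\mathsf g_l|-\omega_{l-a})_+^2\Big)^{1/2}.$$
We have $\mathbb E(|\mathsf g_l|-\omega)_+^2\le e^{-\omega^2/2}$, and $\omega_{l-a}^2$ takes each integer value at most $2m$ times. Hence
$$\mathsf w(\mathcal K_a)\le\sqrt m+\sqrt{2m/(1-e^{-1/2})}\le3.3\sqrt m.$$

Apply (4) with $q=25m$ and $t=\sqrt{2m}$, noting that $\sqrt{24}-3.3-\sqrt2>1/6$. Since $ne^{-m}<1$, some matrix $A$ satisfies $\|Aw\|_2\ge\sqrt m/6$ on every $\mathcal K_a$. Fix it. By homogeneity,
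$$\sqrt m\,\|w\|_2\le\max\{\mathcal N_a(w),6\|Aw\|_2\}\quad\text{for all }a,w.\tag{6}$$

Given $x$, put $w_l=e^{-\lambda l}x_l$. The measurements are $Aw$ and $Ww$, where $W$ is an $m\times n$ matrix of independent uniform signs. To decode coordinate $a$, let $\widetilde w$ minimize $\mathcal N_a$ subject to $A\widetilde w=Aw$, breaking ties by Euclidean norm. By (6),
$$\|w-\widetilde w\|_2\le2\mathcal N_a(w)/\sqrt m.$$

If $2L\ge m$, set $\widehat w_a=\widetilde w_a$ and discard $W$. Otherwise set
$$\widehat w_a=\widetilde w_a+m^{-1}\big(W^\top(Ww-W\widetilde w)\big)_a.$$
Its error is $m^{-1}\sum_{t\le m}\sum_{l\ne a}W_{ta}W_{tl}(w_l-\widetilde w_l)$. The products $W_{ta}W_{tl}$ are independent signs, and $\widetilde w$ does not depend on $W$. Hoeffding's inequality bounds this error by $\sqrt{2L/m}\,\|w-\widetilde w\|_2$, except with probability $2e^{-L}$.

In either case, $\widehat x_a=e^{\lambda a}\widehat w_a$ satisfies
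$$|\widehat x_a-x_a|\le\frac{2\sqrt{m\wedge2L}}m\sum_l\omega_{l-a}e^{-\lambda(l-a)}|x_l|.$$
Terms with $|l-a|<m$ vanish. For $t=l-a\ge m$, the weight is at most $\sqrt{t/m}\,e^{-\lambda t}\le(\lambda m)^{-1/2}e^{-\lambda m/2}$. For $a-l\ge m$, it is at most $e^{\lambda n}((a-l)/m)^p$. This proves (5). ∎

## IV. Frozen-Target Algorithm Without Auxiliary Functions

For a large integer $J$ and $L\ge1$, put $\beta=(p-1)/2$ and $j_*=\lceil3\log_2J\rceil$. For $0\le j\le j_*$, define
$$y_j=h_jJ\log J,\quad \nu_j=1+(\log_2y_j)^2,\quad m_j=\lceil J/\nu_j\rceil,\quad \lambda_j=\beta h_j\log J.\tag{7}$$
The *sketch of size $J$* applies Lemma 2 to every $x^{jk}$, with parameters $(2^j,m_j,\lambda_j,L)$. The lemma applies because $\nu_j\le C\log^2J$, so $2^j\le2J^3<e^{m_j}$.

Each measurement is the expectation of a piecewise polynomial in $X$. One nominal backup therefore supplies it at every pair. The numbers $\log_2y_j$ are spaced one apart, so $\sum_j\nu_j^{-1}\le C$ and the sketch uses at most $CJ$ backups.

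At each pair, decode the local moments and form
$$\widehat Z(\eta)=\sum_{j\le j_*}\sum_{k,a}\alpha_a^{jk}(\eta)\widehat x_a^{jk},\qquad \widehat\sigma=-B+H\max_{\eta\in[0,1]\cap h_{j_*}\mathbb Z}\big\{\eta-c\,\widehat Z(\eta)_+^{1/p}\big\}.\tag{8}$$
Let $J_\star\ge3$ be a constant from which Proposition 7 below holds.

> **Algorithm 1: Robust value iteration from nominal backups**
>
> 1. **Input:** an integer $J\ge J_\star$ and $L\ge1$.
> 2. Set $\widehat Q_0=0$. Let $T$ be the number of integers $t\ge0$ with $J\gamma^{t/4}\ge J_\star$.
> 3. **For** $t=0,\dots,T-1$:
>    - Freeze $V=V_{\widehat Q_t}$.
>    - Draw a fresh sketch of size $J_t=\lceil J\gamma^{(T-1-t)/4}\rceil$ and request its backups.
>    - Compute (8) at every pair.
>    - Let $\widehat Q_{t+1}$ be $r+\gamma\widehat\sigma$, clipped to $[-B,B]$.
> 4. **Output:** $\widehat Q_T$.

## V. Main Results

The rate that appears in both bounds is
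$$\Delta(J,L)=\frac1{J\log J}\left(\frac{\sqrt{J\wedge L}}J\right)^{1/p}.$$

**Theorem 3 (Optimal error).** For large $J$ and every $M\ge J^3$,
$$C^{-1}\Delta(J,\log M)\le\mathcal E(J,M)\le C\Delta(J,\log M).$$
The lower bound holds for one-action MDPs with rewards in $[0,1]$ whose nominal chains are irreducible and aperiodic, with geometric-mixing constants depending only on $(p,c)$. Moreover, a deterministic $J$-backup method has error at most $C\Delta(J,J)$ on every finite MDP.

**Corollary 4 (Prescribed accuracy for $\chi^2$ uncertainty).** Fix $\gamma\in(0,1)$ and $\delta>0$, and put $\bar\epsilon=\epsilon\log(1/\epsilon)$. For small $\epsilon$ and $M\ge\epsilon^{-3}$, the least number of nominal backups giving accuracy $\epsilon$ is
$$\Theta\Big(\min\big\{\bar\epsilon^{-4/5},\ (\log M)^{1/6}\,\bar\epsilon^{-2/3}\big\}\Big).$$

*Proof.* For $p=2$,
$$\Delta(J,\log M)=\frac{\min\{J^{-5/4},(\log M)^{1/4}J^{-3/2}\}}{\log J}.$$
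Let $J^\circ$ be the minimum in the statement. Then $\log J^\circ=\Theta(\log(1/\epsilon))$ and $\Delta(J^\circ,\log M)=\Theta(\epsilon)$. Multiplying $J$ by $t\ge1$ divides $\Delta$ by at least $t$. Apply Theorem 3 at a small and a large constant multiple of $J^\circ$. Both are at most $1/\epsilon$, so $M\ge J^3$ holds. ∎

When the labels are fixed in advance, the larger rate occurs with a single unknown row.

**Proposition 5 (Fixed labels).** For large $J$, there are a reward function and a state space of size $O(J\log J)$, with one action, for which the following holds. Given any $J$ labels, two kernels differing in one row have identical backups, while their robust Q-functions differ by at least $C^{-1}\Delta(J,J)$.

Labels that depend on the current pair, as in [1], are exponentially more efficient.

**Proposition 6 (Pair-dependent labels).** If a regression may return $(\mathbb E[g(i,S')\mid i])_i$, then $O(\log^2(1/\epsilon))$ regressions give accuracy $\epsilon$ on every finite MDP.

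*Proof.* The label $(\eta(i)-X)_+^p$ evaluates $F$ at a separately chosen point for every pair. Run ternary search on all these concave functions in parallel. Since they are $(1+c)$-Lipschitz, $O(\log(1/\epsilon))$ regressions give one robust backup within $(1-\gamma)\epsilon/2$. By contraction, $O(\log(1/\epsilon))$ such backups suffice. ∎

### A. Interpreting the Rate

For $p=2$, a probability $y$ placed a distance $h$ below a dominant successor value lowers the robust expectation by order $h\sqrt y$. The proof shows that $J$ regressions cannot resolve every such event when
$$h\asymp\frac1{J\log J},\qquad y\asymp\frac{\sqrt{J\wedge\log M}}J.$$
At the affected pairs, the square root of the conditional second moment has the same order as the final error. This is the level at which [1] places its scale floor.

## VI. Analysis of the Upper and Lower Bounds

Proposition 7 bounds the error of one block, and contraction then gives the upper bound. For the lower bound, Lemma 8 finds a direction invisible to any $J$ labels. Lemma 9 shows that movement in this direction changes the robust value. Lemmas 10 and 11 extend the argument to adaptive labels.

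### A. One-block error

**Proposition 7 (Frozen-target error).** Fix $\|V\|_\infty\le B$ and an MDP with at most $M$ pairs. For large $J$ and $L\ge1$, the estimate (8) satisfies
$$\max_i|\widehat\sigma_i-\sigma_i(V)|\le C\Delta(J,L)$$
with probability at least $1-CMJ^3e^{-L}$. If $2L\ge J$, the bound holds deterministically.

*Proof.* There are at most $CMJ^3$ decoded coordinates. Work on the event that (5) holds for all of them. If $2L\ge J$, this event is certain because $m_j\le J$.

Write $\tau=\sqrt{J\wedge L}/J$ and $\Delta=\Delta(J,L)$. By (7), the prefactor in (5) is at most $3\tau\nu_j$. Also
$$\lambda_jm_j\ge\beta y_j/\nu_j,\qquad e^{\lambda_j2^j}=J^\beta,\qquad \tau h_j^p=\Delta^py_j^p.$$
If cell $a$ is active, every point of $I_{jl}$ with $l<a$ lies at least $(a-l)h_j$ below $\eta$. Therefore
$$h_j^p\sum_{l<a}(a-l)^p|x_l^{jk}|\le Z(\eta).$$
Combining these facts with Lemma 1 gives, for every $\eta\in[0,1]$,
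$$|\widehat Z(\eta)-Z(\eta)|\le Ch_{j_*}^p+C\Delta^p\sum_j\nu_j^{3/2}y_j^{p-1/2}e^{-\beta y_j/(2\nu_j)}+C\tau J^{\beta-p}Z(\eta)\sum_j\nu_j^{1+p}.$$

In the first term, $h_{j_*}\le J^{-3}\le\Delta$. In the second, the $y_j$ form a geometric sequence of ratio $1/2$. The summands decay geometrically as $y_j\to0$ and faster as $y_j\to\infty$, so their sum is at most $C$. In the third, $\beta-p=-1-\beta$, the sum is at most $C\log^{2p+3}J$, and $\tau\le\tau^{1/p}$. Hence
$$|\widehat Z-Z|\le C(\Delta^p+\Delta Z).\tag{9}$$

Write $\widehat Z=Z(1+e_1)+e_2$ with $|e_1|\le C\Delta\le1$ and $|e_2|\le C\Delta^p$. Since $Z\le1$,
$$|\widehat Z_+^{1/p}-Z^{1/p}|\le|e_2|^{1/p}+|(1+e_1)^{1/p}-1|\le C\Delta.$$
Restricting $\eta$ to the grid in (8) changes the maximum of $F$ by at most $(1+c)h_{j_*}$. Now apply (3). ∎

### B. Across-block contraction and the upper bound

For $3\le J'\le J$, we have $\log J/\log J'\le J/J'$, and so
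$$\Delta(J',L)\le(J/J')^3\Delta(J,L).\tag{10}$$
Suppose every block of Algorithm 1 satisfies the bound in Proposition 7. Clipping cannot increase the distance to $Q^*$. Contraction and (10) give
$$\|\widehat Q_T-Q^*\|_\infty\le\gamma^TB+C\Delta(J,L)\sum_{t\ge0}\gamma^t\gamma^{-3t/4}\le C\Delta(J,L),$$
where we used $\gamma^T<(J_\star/J)^4$. The algorithm makes at most $C\sum_tJ_t\le CJ$ backups.

Take $L=3\log M$. Each sketch is independent of its frozen target, and $T\le C\log J$. The total failure probability is thus at most $CTMJ^3e^{-L}\le CT/M\le1/4$. Taking $L=J$ instead gives the deterministic method. Finally, replace $J$ by $\lfloor J/C\rfloor$ and use (10). This proves both upper bounds in Theorem 3. ∎

### C. A direction hidden from all labels

For the lower bound, take $J$ large and set
$$d=J+1,\qquad \kappa=J^{-p-2},\qquad n=\lceil d\log(2/\kappa^2)\rceil,\qquad h=\frac1{2n}.$$
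Thus $n=\Theta(J\log J)$. For $1\le k\le n+1$ and $1\le l\le n$, define
$$\varrho_{kl}=\big(\kappa^2+\mathbf 1\{l\ge k\}e^{-(l-k)/d}\big)^{1/2}.$$
Geometric summation and the choice of $\kappa$ give
$$\varrho_{kl}\le2,\qquad\sum_l\varrho_{kl}\le3d,\qquad\sum_l\varrho_{kl}^2\le3d,\qquad28n\kappa\le h^p.\tag{11}$$

**Lemma 8 (Hidden direction).** For every $G\in\mathbb R^{d\times n}$ there are $k\le n$ and $v\in\mathbb R^n$, Borel functions of $G$, such that
$$v_k=1,\qquad\|v\|_2\le3,\qquad G\operatorname{diag}(\varrho_{k1},\dots,\varrho_{kn})v=0.$$

*Proof.* The case $G=0$ is immediate. Otherwise delete dependent rows, so that $G$ has full row rank. Let $G_l$ be its columns, and put
$$A_k=\sum_l\varrho_{kl}^2G_lG_l^\top\succ0,\qquad t_k=G_k^\top A_k^{-1}G_k\quad(k\le n),$$
with $A_{n+1}$ defined by the same formula. The definition of $\varrho$ gives $A_k-G_kG_k^\top\succeq e^{-1/d}A_{k+1}$. These matrices have size at most $d$, so taking determinants yields
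$$(1-t_k)\det A_k\ge e^{-1}\det A_{k+1}.$$
Since $A_{n+1}=\kappa^2GG^\top$ and $A_1\preceq2GG^\top$,
$$\prod_{k=1}^n(1-t_k)\ge e^{-n}(\kappa^2/2)^d\ge e^{-2n}.$$
Some $k$ therefore has $1-t_k\ge e^{-2}$.

Let $\Pi^{(k)}$ be the orthogonal projector onto the kernel of $G\operatorname{diag}(\varrho_{k1},\dots,\varrho_{kn})$. For this $k$,
$$\Pi^{(k)}_{kk}=1-(1+\kappa^2)t_k\ge e^{-2}-\kappa^2\ge1/9.$$
Choose the least $k$ with $\Pi^{(k)}_{kk}\ge1/9$, and set $v=\Pi^{(k)}e_k/\Pi^{(k)}_{kk}$. Then $v_k=1$ and $\|v\|_2^2=1/\Pi^{(k)}_{kk}\le9$. These choices are Borel. ∎

### D. The hard MDPs

There is one action. The states are a hub $o$, leaves $z_1,\dots,z_n$, anchors $z'_1,\dots,z'_n$, and some number of probes. Set
$$r(z_l)=(2l-1)h,\qquad r(z'_l)=2lh,$$
and let all other rewards be zero. Leaves and anchors move to the hub. The hub stays in place with probability $c^{-p}$ and otherwise moves to a uniformly chosen other state.

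Fix a constant $b\in(0,1)$ with $b^{p'}+(1-b)^{1-p'}\le c^{p'}$, which is possible because $c>1$. Put $\mu=b/(28d)$. Each probe has a *type* $k\le n$ and a *parameter* $\xi\in\mathbb R^n$. It moves to $z_l$ with probability $\mu\varrho_{kl}\xi_l$, and to $z'_k$ with the remaining probability.

Call the parameter *admissible* if
$$\xi\ge0,\qquad\sum_l\varrho_{kl}\xi_l\le28d,\qquad\sum_l\xi_l\le28n.$$
The row is then a probability vector with mass at least $1-b$ on its anchor.

With admissible parameters, the chain is irreducible and aperiodic. From every state it is at the hub after two steps with probability at least $c^{-2p}$. Its total variation distance from stationarity after $t$ steps is therefore at most $(1-c^{-2p})^{\lfloor t/2\rfloor}$.

**Lemma 9 (Value of a probe).** If all parameters are admissible, a probe $i$ with type $k$ and parameter $\xi$ satisfies
$$bh(\mu\xi_k)^{1/p}\le2kh-\frac{Q^*(i)}\gamma\le ch\big(\mu(2\xi_k+1)\big)^{1/p}.$$

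*Proof.* All rewards are nonnegative, so $Q^*\ge0$. The point mass at $o$ satisfies (1) for the hub's row. Hence $Q^*(o)\le\gamma Q^*(o)$, and $Q^*(o)=0$. It follows that $Q^*=r$ on leaves and anchors, and $Q^*(i)=\gamma\sigma_i(r)$.

For the upper bound, take $\eta=2kh$ in (2). By (11), the moment there is at most
$$2\mu\xi_kh^p+\mu\kappa\sum_{l<k}\xi_l\le\mu h^p(2\xi_k+1).$$

For the lower bound, let $y=P_0(z_k\mid i)\ge\mu\xi_k$. Let $q$ put mass $by^{1/p}$ on $z_k$ and the rest on $z'_k$. The left side of (1) is at most $b^{p'}+(1-b)^{1-p'}\le c^{p'}$. So $q$ is feasible, and $\sigma_i(r)\le2kh-bhy^{1/p}$. ∎

The backup of a label $g$ at a probe equals
$$g(z'_k)+\mu\sum_l\varrho_{kl}\xi_l\big(g(z_l)-g(z'_k)\big).\tag{12}$$
At other states it does not depend on the parameters.

Given $J$ labels, let $G$ have the rows $(g_j(z_l))_{l\le n}$ and one row of ones. Take $(k,v)$ from Lemma 8. By (12), *adding any multiple of $v$ to the parameter of a type-$k$ probe changes none of the $J$ backups.*

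*Proof of Proposition 5.* Use one probe, of type $k$, with parameter either $\sqrt d\,v_+$ or $\sqrt d\,(-v)_+$. Both are admissible by Cauchy–Schwarz and (11). They differ by a multiple of $v$, so their backups agree. Their $k$th coordinates are $\sqrt d$ and $0$. By Lemma 9, the two values of the probe differ by at least
$$\gamma h\mu^{1/p}\big(bd^{1/(2p)}-c\big)\ge C^{-1}\Delta(J,J).\qquad∎$$

### E. Adaptive labels and the lower bound

An adaptive method makes $(k,v)$ depend on the unknown parameters. The next lemma shows that shifting in this direction still preserves volume.

**Lemma 10 (Adaptive shifts).** Suppose a procedure evaluates a fixed finite number of affine functionals at a point $x$ of a Euclidean affine space. Each functional is a Borel function of the earlier values. Let $\mathsf t(x)$ be the list of values. Let $u(\mathsf t)$ be a Borel vector annihilated by the linear parts of all functionals used to produce $\mathsf t$. Then $x\mapsto x+u(\mathsf t(x))$ is a Borel bijection that preserves $\mathsf t$ and Lebesgue measure.

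*Proof.* Adding a multiple of $u(\mathsf t(x))$ preserves the first value, hence the second functional and its value, and so on. The map therefore preserves $\mathsf t$ and has inverse $x\mapsto x-u(\mathsf t(x))$.

For the measure, induct on the number of functionals. With none, the map is a translation. Otherwise the first functional is fixed. If it is constant, omit it. If not, its level sets are parallel hyperplanes, each mapped to itself. The induction hypothesis applies on each hyperplane, and Fubini's theorem completes the proof. ∎

Let $\pi(x)=\frac12x^2e^{-x}\mathbf 1\{x>0\}$, and let $\boldsymbol\pi$ be its product density on $\mathbb R^n$. Note that
$$\pi(x+t)\ge e^{-t}\pi(x)\qquad(x\in\mathbb R,\ t\ge0).\tag{13}$$

**Lemma 11 (Overlap under a shift).** Let $R,\theta\ge3$, $\|u\|_2\le R$, and $u_k\ge0$. Under $\boldsymbol\pi$, the set
$$O(k,u)=\big\{\xi\in(0,\infty)^n:\ \xi_k\le\theta,\ \boldsymbol\pi(\xi+u)\ge e^{-R^2}\boldsymbol\pi(\xi)\big\}$$
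has probability at least $e^{-R^2}$.

*Proof.* Direct integration gives
$$\int\sqrt{\pi(x)\pi(x+t)}\,dx=(1+|t|/2)e^{-|t|/2}\ge e^{-t^2/8}.$$
By (13) and $\int_0^3\pi>1/2$, we also have $\int_0^\theta\sqrt{\pi(x)\pi(x+u_k)}\,dx\ge\frac12e^{-R/2}$.

Put $Y=\mathbf 1\{\xi_k\le\theta\}\sqrt{\boldsymbol\pi(\xi+u)/\boldsymbol\pi(\xi)}$. Then $\mathbb EY^2\le1$ and
$$\tfrac14(\mathbb EY)^2\ge\tfrac1{16}e^{-R-R^2/4}\ge e^{-R^2}.$$
By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $(\mathbb EY)^2/4$. That event is contained in $O(k,u)$. ∎

*Proof of the lower bound in Theorem 3.* Put $K=J\wedge\log M\ge3\log J$ and
$$N=\lceil e^{K/2}\rceil,\quad R=\sqrt{K/20},\quad \zeta=e^{-R^2},\quad b_*=(6c/b)^p,\quad \theta=\frac{R-1}{3b_*}.$$
For large $J$, we have $R,\theta\ge3$ and $\theta\ge C^{-1}\sqrt K$.

Use $N$ probes of each type, indexed by $(k,m)$. There are $nN+2n+1\le e^K\le M$ states. Draw the parameters $\xi^{km}$ independently from $\boldsymbol\pi$. Formula (12) defines answers for all real parameters, so any method can be run on every parameter array.

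*Step 1: The parameters are admissible with high probability.* For $0\le t\le1/2$, we have $\mathbb Ee^{t\xi_l}=(1-t)^{-3}\le e^{6t}$. Markov's inequality with exponent $1/4$ and (11) give
$$\Pr\Big\{\sum_l\varrho_{kl}\xi_l>28d\Big\}\le e^{-5d/2},\qquad\Pr\Big\{\sum_l\xi_l>28n\Big\}\le e^{-11n/2}.$$
There are at most $e^J$ probes. All are admissible with probability $1-o(1)$. Here and below, $o(1)$ is as $J\to\infty$, uniformly in $M$ and the method.

*Step 2: An accurate estimate classifies the probes.* Call probe $(k,m)$ *low* if $\xi^{km}_k\le\theta$ and *high* if $\xi^{km}_k\ge b_*\theta$. Put
$$U=ch(\mu\theta)^{1/p}\ge C^{-1}\Delta(J,\log M).$$
For admissible parameters, Lemma 9 shows that $2kh-Q^*/\gamma$ is at most $3U$ at low probes and at least $6U$ at high probes.

Declare a probe low if $2kh-\widehat Q/\gamma\le4U$, and high otherwise. Let $\mathcal C$ be the event that every low or high probe is declared correctly. Admissibility and $\|\widehat Q-Q^*\|_\infty\le\gamma U$ together imply $\mathcal C$. It remains to show that $\Pr(\mathcal C)=o(1)$. We may fix the method's random seed.

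*Step 3: Every direction has many probes that can be shifted.* Consider the pairs $(k,u')$ with $u'\in n^{-1}\mathbb Z^n$, $\|u'\|_2\le R$, and $u'_k\ge0$. There are at most $n(2nR+1)^n=\exp(O(J\log^2J))$ of them.

Let $\mathcal G$ be the event that, for every such pair, at least $\zeta N/2$ probes of type $k$ have parameters in $O(k,u')$. By Lemma 11 and the Chernoff bound, each pair fails with probability at most $e^{-\zeta N/8}$. Since $\zeta N\ge e^{0.45K}\ge J^{1.35}$, we have $\Pr(\mathcal G)=1-o(1)$.

*Step 4: Each successful run produces many unsuccessful ones.* For the labels used in a run, take $(k,v)$ from Lemma 8, and set $u=b_*\theta v$. Round each coordinate of $u$ down to $n^{-1}\mathbb Z$ to obtain $u'$. Then $\|u'\|_2\le R$ and $u'_k\ge0$. By (13),
$$\boldsymbol\pi(\xi+u)\ge e^{-1}\boldsymbol\pi(\xi+u')\ge(\zeta/e)\boldsymbol\pi(\xi)\qquad\text{for }\xi\in O(k,u').\tag{14}$$

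Let $\Psi_m$ be the map on parameter arrays that adds $u$ to $\xi^{km}$, where $k$ and $u$ are computed from the run on that array. Each backup consists of finitely many affine functionals of the array. By (12) and Lemma 10, $\Psi_m$ preserves Lebesgue measure and all answers. It therefore preserves all declarations.

Let $E_m=\mathcal C\cap\{\xi^{km}\in O(k,u')\}$. A change of variables and (14) give
$$\Pr(\Psi_m(E_m))\ge(\zeta/e)\Pr(E_m).$$
On $E_m$, probe $(k,m)$ is low and is declared low. After the shift it is high, and it is the only incorrectly declared probe. The sets $\Psi_m(E_m)$, $1\le m\le N$, are consequently disjoint. Hence
$$1\ge\frac\zeta e\sum_m\Pr(E_m)\ge\frac{\zeta^2N}{2e}\Pr(\mathcal C\cap\mathcal G).$$
Since $\zeta^2N\ge e^{0.4K}\ge J^{1.2}$, we obtain $\Pr(\mathcal C)=o(1)$.

This bound survives averaging over the seed. A method with accuracy $\gamma U$ and success probability $3/4$ on every admissible MDP would have $\Pr(\mathcal C)\ge3/4-o(1)$ by Steps 1 and 2. No such method exists, so $\mathcal E(J,M)\ge\gamma U$. ∎

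## VII. Implementation and Precision Tradeoffs

**Trajectory data.** Suppose a block of a fixed behavior trajectory visits every pair. The per-pair averages of a label are then exactly its backup under that block's empirical kernel. Proposition 7 applies to this kernel, so running averages give its robust backup within $C\Delta(J,L)$. No transitions need to be stored, and no scale floor is used.

**Inexact regressions.** The deterministic method does not require infinite precision. Suppose every answer has error at most $\upsilon$. In the decoder of Lemma 2, require $A\widetilde w$ to match the answers within $\upsilon$. Then $\|A(w-\widetilde w)\|_2\le10\upsilon\sqrt m$, so (6) adds at most $60\upsilon$ to the bound on $\|w-\widetilde w\|_2$.

This adds at most $CJ^\beta\upsilon$ to (9). Thus $\upsilon=J^{-\beta}\Delta(J,J)^p$ suffices. A further union bound in Lemma 2 allows the entries of $A$, and hence the labels, to be bounded by $J$. Logarithmically many bits per answer are therefore enough.

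## VIII. Limitations

Theorem 3 counts regressions rather than transitions. It does not show that the $\widetilde O(\epsilon^{-6})$ trajectory length of [1] is necessary. Its lower bound does not cover methods with pair-dependent labels, direct access to individual transitions, or features that reveal information about the kernel.

The error is measured on the Q-function, as in the main theorem of [1], and we prove no lower bound on policy loss. We have not optimized the constants or the threshold on $J$, which may be large. KL and total variation balls are outside the analysis.

## IX. Conclusion

The dual and scale functions of [1] can be replaced by regressions whose labels depend only on the successor state, and we have determined the cost up to a constant factor. For $\chi^2$ uncertainty, a guarantee uniform over state spaces needs $\Theta((\epsilon\log(1/\epsilon))^{-4/5})$ regressions. Allowing a factor $(\log M)^{1/6}$ lowers the exponent to $2/3$, and no adaptive or randomized choice of labels improves it further. Labels with a separate dual value at each pair need only polylogarithmically many regressions, so that feature of [1] cannot be removed cheaply.
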